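# Maximum a posteriori versus conditional mean for Besov priors: sharp bounds for arbitrary forward matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare Tikhonov regularization with the conditional mean in linear inverse problems with $n$ unknowns and Gaussian white noise. The unknown is drawn from a Besov prior with $1\le p\le2$, and the regularization parameter is the one prescribed by the prior. For $1<p\le2$, every matrix and every noise level, we show that the $k$-th eigenvalue of the Tikhonov error covariance, relative to that of the conditional mean, is at most $C_p(n/k)^{2/p-1}$. This order is attained. In the Hilbert norm in which the prior is isotropic, the two mean squared errors therefore agree up to a factor depending only on $p$. For the same $p$ and standard wavelet truncations we also find the exact order of their worst-case ratio in $L_2$. For $p=1$ and matrices with a unique Tikhonov minimizer, the worst-case ratio in the isotropic norm has exact order $\log n$.

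## 1 Introduction

We are concerned with the discrete linear inverse problem

$$Y^\sigma=AX+\mathcal E,\qquad A\in\mathbb R^{m\times n},\quad \mathcal E\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where $X$ holds the wavelet coefficients of a function drawn from a $B^s_p$-prior [11] and is independent of $\mathcal E$. Two point estimates are in common use. The conditional mean (CM) is optimal for every quadratic loss, but requires integration in $n$ dimensions. The maximum a posteriori (MAP) solution minimizes a convex Tikhonov functional and is much cheaper. We ask how much accuracy is lost by choosing it.

Gerth and Ramlau [6] proved convergence of the MAP solution in the Ky Fan metric by lifting deterministic estimates. They keep $m$ and $n$ fixed, let the prior contract as $\sigma\to0$, and obtain rates under a two-sided smoothing condition on the operator. They leave growing $m$ and $n$ for future work. Since then, MAP estimates for Besov priors have been characterized in function space [1], and rates have been obtained for finitely smoothing operators and solutions of infinite penalty [12].

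The known comparisons with the conditional mean are of two kinds. For general operators they use Bregman distances: the MAP solution is a Bayes estimator for such a loss [3], and for smooth log-concave posteriors its expected Bregman error is at most $n$ [13]. These distances do not dominate the squared error if $p<2$. For the squared error there are precise results when $A$ is a large Gaussian random matrix [4, 8, 10]. To our knowledge, no sharp comparison valid for all matrices has been published.

We give such a comparison. Let $\chi_1\ge\dots\ge\chi_n\ge1$ be the eigenvalues of the MAP error covariance relative to the CM error covariance. Let $\mathcal R_t$ be the ratio of the two mean squared errors in the Sobolev norm of order $t$. In $d$ space dimensions the prior is isotropic for $t=\varsigma:=s+d(\frac12-\frac1p)$. For $1<p\le2$ we prove

$$\sup_A\chi_k\asymp(n/k)^{2/p-1},\qquad \sup_A\mathcal R_t\asymp n^{(2/p-1)\min\{1,\,2(\varsigma-t)/d\}}\quad(t\le\varsigma).\tag{2}$$

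The second formula assumes that all wavelets up to a given scale are used. For any choice of wavelets, $\mathcal R_\varsigma$ is bounded independently of $A$, $m$, $n$ and $\sigma$. For $p=1$, with the supremum taken over matrices for which the minimizer is almost surely unique,

$$\sup_A\mathcal R_\varsigma\asymp\log(1+n),\tag{3}$$

and (2) holds up to one logarithmic factor.

The proofs compare the Tikhonov problem with a second copy of itself. The copy has nearby data, but is independent of a chosen noisy observation of the first solution. It is constructed by Talagrand's transport method [14]. Decoupling at the price of mutual information, and chaining such estimates, are ideas from learning theory [2, 15]. The new ingredient is a bound for the resulting duality gap that depends on the matrix only through an effective dimension.

Section 2 fixes the model. Section 3 collects identities obtained from integration by parts, and Section 4 constructs the coupling. Upper bounds for $p>1$ and $p=1$ follow in Sections 5 and 6. Section 7 contains the matching examples and an application to convergence in the Ky Fan metric.

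## 2 Statement of the problem

Let $\{\psi_\lambda\}$ be an orthonormal wavelet basis, $|\lambda|\ge0$ the scale of $\psi_\lambda$, and $\Lambda_n$ a set of $n$ indices. We call $\Lambda_n$ *full* if it consists of all indices with $|\lambda|\le j_n$ and scale $j$ contains $\asymp2^{jd}$ indices. For $\alpha>0$, $1\le p\le2$ and $\varsigma\ge0$, the prior is the finite model of [6],

$$\pi_{pr}(x)\propto\exp\Big(-\frac\alpha2\sum_{\lambda\in\Lambda_n}2^{\varsigma p|\lambda|}|x_\lambda|^p\Big).$$

The two estimates are $x^{\rm CM}=\mathbb E[X\mid Y^\sigma]$ and

$$x^{\rm MAP}=\operatorname*{argmin}_x\ \|Ax-Y^\sigma\|^2+\alpha\sigma^2\sum_{\lambda\in\Lambda_n}2^{\varsigma p|\lambda|}|x_\lambda|^p .$$

*For $p=1$ we always assume that the minimizer is almost surely unique*, as it is for injective $A$. With $\|x\|_{H^t}^2=\sum2^{2t|\lambda|}x_\lambda^2$ we set

$$\mathcal R_t=\frac{\mathbb E\|x^{\rm MAP}-X\|^2_{H^t}}{\mathbb E\|x^{\rm CM}-X\|^2_{H^t}}.$$

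Constants hidden in $\lesssim$ depend only on $p$, unless stated otherwise.

We now normalize the problem. Let $\mu$ have density $f\propto\exp(-\rho)$, where $\rho(w)=c_p|w|^p$ and $c_p$ is chosen so that $\int\rho'^2d\mu=1$. Then $c_1=1$, and the variance $v_p$ of $\mu$ is at least one. Write $X_\lambda=\gamma_\lambda\xi_\lambda$ with $\gamma_\lambda=(2c_p/\alpha)^{1/p}2^{-\varsigma|\lambda|}$. Model (1) becomes

$$y=B\xi+\eta,\qquad B=\sigma^{-1}A\operatorname{diag}(\gamma),$$

where $\zeta=(\xi,\eta)$ has independent coordinates $\xi_i\sim\mu$ and $\eta_j\sim\mathcal N(0,1)$. Let $C_{\rm MAP}$ and $C_{\rm CM}$ be the error covariances in these coordinates, so that the $\chi_k$ are the eigenvalues of $C_{\rm CM}^{-1}C_{\rm MAP}$. Put

$$G=(I+B^TB)^{-1},\qquad D=\operatorname{tr}G\le n .$$

The effective dimension $D$ counts the directions left undetermined by the data.

In proving upper bounds we assume that $B$ is square and invertible. If $B$ is injective, this is achieved by projecting the data onto its range. Otherwise we append the rows $\delta I$ and let $\delta\to0$. Up to additive constants, the convex Tikhonov functionals converge locally uniformly. Their minimizers therefore converge, and the bounds pass to the limit by Fatou's lemma.

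For $p=1$ we also need smoothed penalties. Call $(J,\varepsilon)$ *admissible* if $J\subset\{1,\dots,n\}$, $0\le\varepsilon\le1$ and $\varepsilon|J|\le D$. Put $\varepsilon_i=\varepsilon\mathbf 1_{i\in J}$ and let

$$\rho_i(w)=\max_{|g|\le1}\big(wg-\varepsilon_ig^2/2\big)$$

be Huber's function. For $p>1$ we always take $\rho_i=\rho$ and $\varepsilon_i=0$. The law of $\zeta$ is never changed. Define

$$F(\zeta)=\min_e\ \sum_i\rho_i(\xi_i-e_i)+\tfrac12\|Be+\eta\|^2 .$$

We denote the minimizer by $e$ and write

$$r=\xi-e,\qquad z=y-Br,\qquad g=B^Tz,\qquad R=\mathbb E\|e\|^2 .$$

These vectors are odd functions of $\zeta$ with finite moments, $r$ depends only on $y$, and $g_i\in\partial\rho_i(r_i)$. For $\varepsilon=0$, $r$ is the normalized MAP solution. For any $\tilde z$ and $\tilde g=B^T\tilde z$, the duality gap is

$$\begin{aligned}\Gamma(\tilde z)&:=F(\zeta)-\Big[\langle\tilde z,y\rangle-\tfrac12\|\tilde z\|^2-\sum_i\rho_i^*(\tilde g_i)\Big]\\&=\sum_i\big[\rho_i(r_i)+\rho_i^*(\tilde g_i)-r_i\tilde g_i\big]+\tfrac12\|z-\tilde z\|^2 .\end{aligned}\tag{4}$$

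Here $\rho_i^*$ is the convex conjugate. Every term in the second line is nonnegative, and $\Gamma(z)=0$.

## 3 Integration by parts

Let $S=\rho'(\xi)-B^T\eta$. Its covariance is $G^{-1}$. The first lemma is the van Trees inequality [7] with its remainder term.

**Lemma 3.1.** *Let $e=\xi-r$, where $r$ is any square integrable function of $y$, and put $u=e-GS$. Then*

$$\mathbb E\,eS^T=I,\qquad\mathbb E\,uS^T=0,\qquad\mathbb E\,ee^T=G+\mathbb E\,uu^T .$$

*Moreover $G\preceq C_{\rm CM}\preceq v_pG$.*

*Proof.* The vector $-S$ is the $\xi$-gradient of the joint log-density of $(\xi,y)$. Hence $\mathbb E[S\mid y]=0$ and $\mathbb E\,\xi S^T=I$. This gives the identities and the lower bound. The linear estimate $GB^Ty$ has error covariance $G(v_pI+B^TB)G\preceq v_pG$. □

From now on $e$ is again the minimizer defining $F$, and $u=e-GS$. Note that $R\ge D$.

**Lemma 3.2.** *Fix all coordinates of $\zeta$ except $w=\xi_i$. Then $e_i$ and $r_i$ are nondecreasing and 1-Lipschitz in $w$. If $p=1$, there is an interval $Z_i$, not depending on $w$, such that $r_i^\circ:=r_i-\varepsilon_ig_i$ satisfies*

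$$r_i^\circ=w-\operatorname{proj}_{Z_i}(w),\qquad\mu(Z_i)\le\int e_i'\,d\mu+\varepsilon_i .$$

*Proof.* Minimizing over the other coordinates of $e$ shows that $e_i$ minimizes $\rho_i(w-\cdot)+\psi$, with $\psi$ finite and strongly convex. Also $g_i\in\partial\rho_i(r_i)\cap\partial\psi(e_i)$. By monotonicity of subdifferentials, $e_i$ and $r_i$ cannot move in opposite directions. Their sum is $w$, which proves the first claim.

For $p=1$, define $a\le b$ by $-1\in\partial\psi(a)$ and $1\in\partial\psi(b)$. The optimality condition gives the formula for $r_i^\circ$ with $Z_i=[a-\varepsilon_i,b+\varepsilon_i]$. Thus $\mathbf 1_{Z_i}=e_i'+(\varepsilon_ig_i)'$ almost everywhere. The monotone function $\varepsilon_ig_i$ has variation at most $2\varepsilon_i$, and $f\le\frac12$. □

**Lemma 3.3.** *We have*

$$\mathbb E\langle e,\rho'(\xi)-g\rangle\le D,\qquad\mathbb E\,u^TG^{-1}u\le2R,\qquad\sum_i\mathbb E\frac{\partial e_i}{\partial\xi_i}\le3D .$$

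*For $p=1$ it follows that $\sum_i\mathbb P(\xi_i\in Z_i)\le4D$.*

*Proof.* We combine $\langle e,g\rangle=\|Be\|^2+\langle Be,\eta\rangle$ with Lemma 3.1 to get

$$\mathbb E\langle e,\rho'(\xi)-g\rangle=n-\mathbb E\|Be\|^2=D-\mathbb E\|Bu\|^2 .$$

Next, monotonicity of $\partial\rho$ gives

$$e_i(\rho'(\xi_i)-g_i)\ge-\varepsilon_i/4 .\tag{5}$$

For $p=1$ this uses $e_i=\xi_i-r_i^\circ-\varepsilon_ig_i$ and $g_i\in\partial\rho(r_i^\circ)$. Hence $\mathbb E\|Bu\|^2\le5D/4$. Since $\mathbb E\|u\|^2=R-D$, the first two claims follow.

Let $U=(I+BB^T)^{-1}(\eta+B\rho'(\xi))$. Then $\mathbb E\|U\|^2=D$, $\mathbb E\,SU^T=0$ and $\rho'(\xi)=GS+B^TU$. Therefore

$$\sum_i\mathbb E\frac{\partial e_i}{\partial\xi_i}=\mathbb E\langle e,\rho'(\xi)\rangle=D+\mathbb E\langle Bu,U\rangle\le3D .\qquad\square$$

## 4 A transport coupling

We use the following known inequality. It is due to [14] for $p=1,2$ and follows from [5, Theorems 2.8 and 3.1] for $1<p<2$. Those results concern a convex cost comparable to $\min\{w^2,|w|^p\}$, and on the line the increasing map is optimal for convex costs.

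**Proposition 4.1.** *Let $\nu$ have relative entropy $h$ with respect to $\mu$, and let $w\mapsto w+\Delta(w)$ be the increasing map taking $\mu$ to $\nu$. Then $\int\min\{\Delta^2,|\Delta|^p\}\,d\mu\lesssim h$.*

**Lemma 4.2.** *If in addition $d\nu/d\mu$ is positive and bounded, then $\hat\Delta=\min\{|\Delta|,1\}$ satisfies $\hat\Delta(w)^2f(w)\lesssim h$ for all $w$.*

*Proof.* The map is locally absolutely continuous. As in [14], a change of variables and integration by parts give

$$h=\int\big[\rho(w+\Delta)-\rho(w)-\rho'(w)\Delta+\Delta'-\log(1+\Delta')\big]d\mu\gtrsim\int\min\{\Delta'^2,|\Delta'|\}\,d\mu .$$

Let $O$ be the unit interval starting at $w$ and pointing towards the origin. On $O$ we have $f\gtrsim f(w)$, and

$$\hat\Delta(w)^2\le\int_O\big(\hat\Delta^2+2\hat\Delta|\Delta'|\big)\le2\int_O\big(\hat\Delta^2+\min\{\Delta'^2,|\Delta'|\}\big).$$

Multiply by $f(w)$ and use Proposition 4.1. □

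An *observation* is a random vector $\Pi=\varphi(\zeta)+\Sigma^{1/2}W$ in some Euclidean space. Here $\Sigma$ is positive definite and $W$ is an independent standard Gaussian vector. Its *cost* is $\mathcal I=\frac12\mathbb E\,\varphi^T\Sigma^{-1}\varphi$. Let $K=K(\Pi)$ be the relative entropy of the law of $\zeta$ given $\Pi$ with respect to the law of $\zeta$. Then $\mathbb EK$ is the mutual information, and comparison with $\mathcal N(0,\Sigma)$ gives $\mathbb EK\le\mathcal I$.

Given $\Pi$, let $T_\Pi$ be the increasing triangular (Knothe–Rosenblatt) map from the law of $\zeta$ to its conditional law, with the $\xi$-coordinates ordered first. Then

$$\tilde\zeta=T_\Pi^{-1}(\zeta)$$

has the law of $\zeta$ and is independent of $\Pi$. A tilde marks quantities evaluated at $\tilde\zeta$. Given $\Pi$ and $\tilde\zeta_1,\dots,\tilde\zeta_{i-1}$, the displacement $\Delta_i=\zeta_i-\tilde\zeta_i$ is a function of $\tilde\zeta_i$ of the kind treated above. Let $h_i$ be the corresponding relative entropy. The chain rule reads $\sum_i\mathbb E[h_i\mid\Pi]=K$.

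For $\tilde z=z(\tilde\zeta)$ the gap (4) equals

$$\mathcal D:=F(\zeta)-F(\tilde\zeta)-\langle\tilde z,y-\tilde y\rangle .$$

**Proposition 4.3.** *For every observation, $\mathbb E[\mathcal D\mid\Pi]\lesssim K+D^{1-p/2}K^{p/2}$.*

*Proof.* Using $\tilde e$ as a competitor in the definition of $F(\zeta)$ gives

$$\mathcal D\le\sum_{i\le n}\beta_i+\tfrac12\|\eta-\tilde\eta\|^2,\qquad\beta_i=\rho_i(\tilde r_i+\Delta_i)-\rho_i(\tilde r_i)-\tilde g_i\Delta_i .\tag{6}$$

By the Gaussian case of Proposition 4.1, the last term contributes $\lesssim K$. We integrate $\beta_i$ in $w=\tilde\xi_i$ with everything else fixed, and drop the tildes and the index.

Let $p>1$. Then $\beta\lesssim\min\{|\Delta|^p,\Delta^2|r|^{p-2}\}$. The set $\{|\Delta|>1\}$ contributes $\lesssim h$. On its complement we insert $1=r'+e'$ and obtain

$$\int\beta\,d\mu\lesssim h+\int\hat\Delta^2|r|^{p-2}r'\,d\mu+\int\hat\Delta^pe'\,d\mu .$$

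The middle integral is $\lesssim h$. On $\{|r|\ge1\}$ this is Proposition 4.1. On $\{|r|<1\}$ it follows from Lemma 4.2 and $\int_{-1}^1|r|^{p-2}dr<\infty$. By Hölder's inequality the last integral is $\lesssim h^{p/2}(\int e'd\mu)^{1-p/2}$.

Let $p=1$. Then

$$\beta\le|r^\circ+\Delta|-|r^\circ|-g\Delta\le2|\Delta|\,\mathbf 1\{\operatorname{dist}(w,Z)\le|\Delta|\}.$$

Again $\{|\Delta|>1\}$ contributes $\lesssim h$. Within distance one of an endpoint $b$ of $Z$ we have $f\asymp f(b)$, and hence $\hat\Delta\lesssim(h/f(b))^{1/2}$. The contributing points outside $Z$ thus lie in an interval of that length at each endpoint, and they contribute $\lesssim h$. Consequently

$$\int\beta\,d\mu\lesssim h+\int_Z\hat\Delta\,d\mu\lesssim h+\sqrt{h\,\mu(Z)} .\tag{7}$$

In both cases we sum over $i$ and apply Hölder's inequality and Lemma 3.3. That lemma applies conditionally because $\tilde\zeta$ is independent of $\Pi$. □

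## 5 Error bounds for $1<p\le2$

**Theorem 5.1.** *Let $1<p\le2$. For all $A$, $\sigma$, $\alpha$ and $1\le k\le n$,*

$$\chi_k\lesssim(1+D/k)^{2/p-1}.$$

*Proof.* Put $\tau_k^2=(1+D/k)^{2/p-1}$ and $q=p/(p-1)$. We claim that every orthogonal projection $P$ of rank $k$ satisfies

$$\mathbb E\|Pz\|^2+\mathbb E\|Pr\|^2\lesssim k\tau_k^2 .\tag{8}$$

This suffices. Indeed,

$$G^{-1/2}e=G^{1/2}(\xi-r)+G^{1/2}B^T(z-\eta),$$

and $PG^{1/2}$, $PG^{1/2}B^T$ are contractions of rank at most $k$. By (8), the $k$ largest eigenvalues of $G^{-1/2}C_{\rm MAP}G^{-1/2}$ have sum $\lesssim k\tau_k^2$. Finally, $C_{\rm CM}\succeq G$.

*The residual.* Let $V=\mathbb E\|Pz\|^2>0$. The observation $\Pi=Pz+(V/k)^{1/2}PW$, with values in the range of $P$, has cost $k/2$. Since $\tilde z$ is centred and independent of $\Pi$, (4) gives

$$V=\mathbb E\langle\Pi,z-\tilde z\rangle\le(2V)^{1/2}(2\mathbb E\mathcal D)^{1/2}.$$

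Proposition 4.3 yields $V\lesssim k\tau_k^p\le k\tau_k^2$.

*A test inequality for the solution.* Let $V(k)$ be the maximum of $\mathbb E\|Pr\|^2$ over projections of rank $k$. Choose $k$ to maximize $\Omega=V(k)/(k\tau_k^2)$, and write $V=V(k)$ and $\tau=\tau_k$. We have to show $\Omega\lesssim1$.

Let $O$ consist of the $\lfloor2^{-q}k\rfloor$ indices with the largest $\mathbb Er_i^2$. Since $j\tau_j^2=j^{2/q}(j+D)^{2/p-1}$, the choice of $k$ gives

$$\sum_{i\in O}\mathbb Er_i^2\le V/4,\qquad\mathbb Er_i^2\le2^qV/k\quad(i\notin O).\tag{9}$$

Take any observation $\Pi$, and let $\Gamma_i$ be the $i$-th summand in (4). By Taylor's formula,

$$\Gamma_i\gtrsim(r_i-\tilde r_i)^2\big(|\tilde r_i|+|r_i-\tilde r_i|\big)^{p-2},$$

so that $|r_i-\tilde r_i|\lesssim|\tilde r_i|^{1-p/2}\Gamma_i^{1/2}+\Gamma_i^{1/p}$. If $w$ is a function of $\Pi$, it is independent of the centred vector $\tilde r$. Hölder's inequality and (9) then give

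$$\sum_{i\notin O}\mathbb Ew_ir_i\lesssim\Big((V/k)^{1-p/2}\,\mathbb E\|w\|^2\,\mathbb E\mathcal D\Big)^{1/2}+\big(\mathbb E\|w\|_q^q\big)^{1/q}(\mathbb E\mathcal D)^{1/p}.\tag{10}$$

*Decomposition by size.* Let $P$ attain $V$, and put $x=Pr$ and $\theta^2=V/k$. We split $x$ so that its large entries are read from observations of small cost. With independent standard Gaussian vectors $W^j$, let

$$N^j=2^{j/p}\theta PW^j,\qquad\Pi^j=x+N^j\qquad(j\ge0).$$

Let $\mathcal S_j$ be componentwise soft shrinkage at level $t_j$, where $t_0=0$ and $t_j=2^j\theta$ for $j\ge1$. Put

$$w^j=\mathcal S_j\Pi^j-\mathcal S_{j+1}\Pi^{j+1}.$$

Componentwise we have

$$|\mathcal S_jx-\mathcal S_{j+1}x|\le\min\{|x|,t_{j+1}\},$$

$$|\mathcal S_j\Pi^j-\mathcal S_jx|\le\tfrac{t_j}2\mathbf 1_{|x|>t_j/2}+|N^j|\mathbf 1_{|N^j|>t_j/2}.$$

Thus $\mathcal S_j\Pi^j\to0$ and $\sum_jw^j=\Pi^0$ in mean square. For $2\le a\le2q$ we have $\sum_i\mathbb E|(PW^j)_i|^a\lesssim\sum_iP_{ii}=k$. Using the moment of order $2q$ when $j\ge1$, we obtain for $a\in\{2,q\}$

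$$\sum_i\mathbb E|N_i^j|^a\mathbf 1_{|N^j_i|>t_j/2}\lesssim(2^j\theta)^a4^{-j}k,\qquad\text{hence}\qquad\mathbb E\|w^j\|_a^a\lesssim(2^j\theta)^{a-2}V .$$

The vector $w^j$ is a function of the observation $(\Pi^j,\Pi^{j+1})$, whose cost is $\lesssim4^{-j/p}k$. For this observation Proposition 4.3 gives $\mathbb E\mathcal D\lesssim2^{-j}k\tau^p$. Inequality (10) becomes

$$\sum_{i\notin O}\mathbb Ew^j_ir_i\lesssim V\big(2^{-j/2}\Omega^{-p/4}+2^{-j/q}\Omega^{-1/2}\big).$$

On the other hand $\mathbb E\langle\Pi^0,r\rangle=\mathbb E\langle x,r\rangle=V$, and by (9) the indices in $O$ contribute at most $V/2$. Summing over $j$ gives $1\lesssim\Omega^{-p/4}+\Omega^{-1/2}$, so $\Omega\lesssim1$. □

**Corollary 5.2.** *Let $1<p\le2$ and let $Q$ be positive definite with condition number $\kappa$. Then*

$$\operatorname{tr}(QC_{\rm MAP})\lesssim\min\{\kappa,1+D\}^{2/p-1}\operatorname{tr}(QC_{\rm CM}).$$

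*In particular $\mathcal R_\varsigma\lesssim1$.*

*Proof.* Let $a_1\ge a_2\ge\dots$ be the eigenvalues of $G^{1/2}QG^{1/2}$, and put

$$k_*=\operatorname{tr}(QG)/a_1\ge\max\{1,D/\kappa\}.\tag{11}$$

Set $b=2/p-1<1$. Von Neumann's trace inequality, Lemma 3.1 and Theorem 5.1 give $\operatorname{tr}(QC_{\rm MAP})\lesssim\sum_ka_k(1+(D/k)^b)$. Splitting the sum at $k_*$ shows $\sum_ka_kk^{-b}\lesssim k_*^{-b}\operatorname{tr}(QG)$. □

The $H^t$-norm corresponds to a multiple of $Q=\operatorname{diag}(2^{-2(\varsigma-t)|\lambda|})$. For full $\Lambda_n$ and $t\le\varsigma$ we have $\kappa\asymp n^{2(\varsigma-t)/d}$. This proves the upper bounds in (2). In statements about full index sets, constants may also depend on $d$, $\varsigma-t$ and the basis.

## 6 Error bounds for $p=1$

For $p=1$ the summands of (4) detect changes of sign, but not changes of size. We therefore count large errors. Put $N(t)=\sum_i\mathbb P(|e_i|>t)$.

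### 6.1 A first estimate

In this subsection $(J,\varepsilon)$ is any admissible pair.

**Lemma 6.1.** *We have $\sum_i\mathbb E\min\{e_i^2,1\}\lesssim D$. For $t>0$,*

$$\mathbb P(|\xi_i|>t,\ |e_i|>2t)\le\exp(-t)\,\mathbb P(|e_i|>t).\tag{12}$$

*Proof.* Regard $e_i$ as a function of $w=\xi_i$ and let $c=e_i(0)$, say $c\ge0$. For $0<w<\min\{c,1\}$ we have $e_i\ge c$ and $r_i<0$, so $g_i\le0$. With (5) this gives

$$f(1)\min\{c^2,1\}\le\int e_i(\rho'-g_i)\,d\mu+\varepsilon_i/4 .$$

Moreover $\int|e_i-c|\,d\mu=\int e_i'\,d\mu$ and $\min\{e_i^2,1\}\le2\min\{c^2,1\}+2|e_i-c|$. The first claim now follows from Lemma 3.3.

For (12), shift $w$ by $t$ towards the origin. This multiplies the density by $\exp(t)$ and changes $e_i$ by at most $t$. □

Let $\omega\in\{-1,0,1\}^n$ be a function of an observation $\Pi$. Call $i$ *misclassified* at level $t$ if $\omega_i=0$ and $|e_i|>4t$, or if $\omega_i\ne0$ and $\omega_ie_i\le2t$. Let $M$ be the expected number of such indices.

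**Lemma 6.2.** *Let $t\ge1$, and let $\tilde z$ be any odd function of $\tilde\zeta$ with $\|B^T\tilde z\|_\infty\le1$. Then*

$$tN(4t)\lesssim\mathbb E\big[\Gamma(\tilde z)\mathbf 1_{\omega\ne0}\big]+tM+Rt^{-3}.$$

*Proof.* Suppose that $\omega_ie_i>2t$, $|\xi_i|\le t$ and $\omega_i\tilde g_i\ge0$. Then $\omega_ir_i<-t$, so the $i$-th summand in (4) is at least $\rho_i(t)\ge t/2$. By symmetry and independence, $\mathbb P(\omega_i\tilde g_i\ge0\mid\Pi)\ge\frac12$. By (12), the expected number of such indices is at least

$$\tfrac12\big(N(4t)-M\big)-M-\exp(-t)N(t).$$

It remains to use $N(t)\le R/t^2$. □

Below we use that a standard normal variable $W_1$ satisfies

$$\mathbb P(W_1^2>2ax)\le\exp(-ax)\le\exp(-a)/x\qquad(a,x\ge1).\tag{13}$$

Also, $(GS)_i$ has fourth moment at most $3G_{ii}^2$, whence

$$\sum_i\mathbb P(|(GS)_i|>t/2)\lesssim D/t^4 .\tag{14}$$

**Lemma 6.3.** *For $t\ge2$,*

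$$tN(4t)\lesssim\frac{R\log t}{t^2}+\frac{\sqrt{DR\log t}}t\min\Big\{1,\frac{\sqrt R}t\Big\}.\tag{15}$$

*Consequently $R\lesssim D\log^3(2+D)$.*

*Proof.* Take

$$\Pi=u+t(32\log t)^{-1/2}G^{1/2}W,\qquad\omega_i=\operatorname{sign}(\Pi_i)\mathbf 1_{|\Pi_i|>3t}.$$

By Lemma 3.3 the cost is $\mathcal I\lesssim Rt^{-2}\log t$. By (13) and (14), $\sum_i\mathbb P(|\Pi_i-e_i|>t)\lesssim D/t^4$. This bounds $M$ and also shows $\mathbb P(\omega\ne0)\lesssim R/t^2$. Proposition 4.3 gives

$$\mathbb E[\mathcal D\mathbf 1_{\omega\ne0}]\lesssim\mathcal I+\big(D\,\mathcal I\,\mathbb P(\omega\ne0)\big)^{1/2},$$

and (15) follows from Lemma 6.2. Next,

$$R=\sum_i\mathbb E\min\{e_i^2,16t_0^2\}+32\int_{t_0}^\infty tN(4t)\,dt .\tag{16}$$

Fix an absolute constant $t_0\ge2$ so large that the first term of (15) contributes at most $R/2$. With Lemma 6.1 we get $R\lesssim D+\sqrt{DR}\log^{3/2}(2+R)$. Hence $R\lesssim D\log^3(2+R)$, which implies the claim. □

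### 6.2 The sharp logarithm

We now take the dual vector $\tilde z$ from a smoothed problem. Let $L\ge27$ and $J=\{i:G_{ii}\ge1/L\}$. Then $(J,\varepsilon)$ is admissible for $0\le\varepsilon\le1/L$. We display the dependence on $\varepsilon$ and put

$$\Phi_\varepsilon=\tfrac12\sum_{i\in J}(g_i^\varepsilon)^2,\qquad\Theta(\varepsilon)=\mathbb E[F_0-F_\varepsilon-\varepsilon\Phi_\varepsilon].$$

**Lemma 6.4.** *For every observation and $0<\varepsilon\le1/L$,*

$$\mathbb E\mathcal D_\varepsilon\lesssim\mathcal I/\varepsilon+\varepsilon L^{-1/3}R_\varepsilon .$$

*Moreover $\Theta\ge0$ and $\int_0^{1/L}\Theta(\varepsilon)\varepsilon^{-2}d\varepsilon\le2D$.*

*Proof.* We return to (6). For $i\in J$ we have $\beta_i\lesssim\min\{\Delta_i^2,|\Delta_i|\}/\varepsilon$, and these terms contribute $\lesssim\mathcal I/\varepsilon$. By (7) it remains to bound

$$E_*=\sum_{i\notin J}\mathbb E\,\hat\Delta_i\mathbf 1\{\tilde\xi_i\in\tilde Z_i\}.$$

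Let $d_i$ be the martingale difference operator associated with revealing $\xi_i$ after $\xi_1,\dots,\xi_{i-1}$. For $i\notin J$ put

$$\pi_i=\mathbb P(\xi_i\in Z_i\mid\xi_1,\dots,\xi_{i-1})=\mathbb E[e_i\operatorname{sign}\xi_i\mid\xi_1,\dots,\xi_{i-1}].$$

Then $\mathbb E\pi_i^2\le\mathbb E(d_ie_i)^2$. We have $d_ie_i=G_{ii}\operatorname{sign}\xi_i+d_iu_i$ and $(d_iu_i)^2\le G_{ii}\,(d_iu)^TG^{-1}d_iu$. Orthogonality of martingale differences and Lemma 3.3 give

$$\sum_{i\notin J}\mathbb E\pi_i^2\le6R_\varepsilon/L .$$

Let $a=\frac13\log L\ge1$. On $\{|\tilde\xi_i|\le2a\}$, Lemma 4.2 gives $\hat\Delta_i\lesssim L^{1/3}\sqrt{h_i}$. Since $h_i$ depends only on $\Pi$ and the earlier coordinates, this part of $E_*$ is

$$\lesssim L^{1/3}\sum_{i\notin J}\mathbb E\sqrt{h_i}\,\tilde\pi_i\lesssim(\mathcal IL^{-1/3}R_\varepsilon)^{1/2}.$$

On $Z_i$ we have $e_i=\xi_i$, so (12) gives $\mathbb P(\xi_i\in Z_i,|\xi_i|>2a)\le L^{-1/3}\mathbb Ee_i^2$. By Cauchy–Schwarz and Proposition 4.1, the rest of $E_*$ obeys the same bound. Young's inequality proves the first claim.

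By (4), $F_\varepsilon$ is a maximum of affine functions of $\varepsilon$ over a fixed compact set, with a unique maximizer. It is therefore convex in $\varepsilon$ with derivative $-\Phi_\varepsilon$. Thus $\phi(\varepsilon)=(F_0-F_\varepsilon)/\varepsilon$ satisfies

$$\Phi_\varepsilon\le\phi(\varepsilon)\le|J|/2,\qquad-\phi'(\varepsilon)=(F_0-F_\varepsilon-\varepsilon\Phi_\varepsilon)/\varepsilon^2\ge0 .$$

The integral is hence at most $\mathbb E[\,|J|/2-\Phi_{1/L}]$. Since $|g_i|=1$ unless $\xi_i\in Z_i$, Lemma 3.3 bounds this by $2D$. □

**Theorem 6.5.** *Let $p=1$ and let the MAP solution be almost surely unique. Then*

$$\mathcal R_\varsigma\lesssim\log(2+D),\qquad\chi_k\lesssim1+\frac Dk\log(2+D).$$

*For positive definite $Q$ with condition number $\kappa$,*

$$\operatorname{tr}(QC_{\rm MAP})\lesssim\min\{\kappa,1+D\}\log(2+D)\operatorname{tr}(QC_{\rm CM}).$$

*Proof.* Quantities without the index $\varepsilon$ refer to $\varepsilon=0$. Lemmas 3.1 and 3.3 give $\chi_k\le1+2R/k$ and $\operatorname{tr}(QC_{\rm MAP})\le(1+2R/k_*)\operatorname{tr}(QG)$, with $k_*$ from (11). It thus suffices to show $R\lesssim D\log(2+D)$. By Lemma 6.3 we may assume that $D$ is large.

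Put $l=\log D$, $L=l^{12}$ and $T=C_1l^{13}$, where the absolute constant $C_1\ge1$ is chosen below. Insert (15) into (16) on $[t_0,T]$ and $[D,\infty)$. Since $R\lesssim Dl^3$, we get

$$R\lesssim D+\sqrt{DR}\,(\log T)^{3/2}+\int_T^DtN(4t)\,dt .\tag{17}$$

Fix $t\in[T,D]$. Let $J'=\{i:G_{ii}\ge D^{-3}\}$, so that $|J'|\le D^4$. With independent $W$ and $W'$ we observe

$$\Pi^{(1)}=u+tD\,G^{1/2}W,\qquad\Pi^{(2)}_i=\operatorname{sign}(e_i)\mathbf 1_{|e_i|>4t}+\frac{W_i'}{8\sqrt l}\quad(i\in J').$$

The cost is $\mathcal I\lesssim t^{-2}+lN(4t)$. For $i\in J'$ let $\omega_i$ be the point of $\{-1,0,1\}$ nearest to $\Pi_i^{(2)}$. For $i\notin J'$ define $\omega_i$ from $\Pi^{(1)}$ as in Lemma 6.3. By (13) and (14),

$$M\lesssim D^4D^{-8}+D^4\exp(-D/8)+Dt^{-4}\lesssim Dt^{-4}.$$

Choose $\varepsilon=C_1l/t\le1/L$ and $\tilde z=z^\varepsilon(\tilde\zeta)$. The gap (4) of the unsmoothed problem is

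$$\Gamma(\tilde z)=\mathcal D_\varepsilon+F_0(\zeta)-F_\varepsilon(\zeta)-\varepsilon\Phi_\varepsilon(\tilde\zeta),$$

so $\mathbb E\Gamma(\tilde z)=\mathbb E\mathcal D_\varepsilon+\Theta(\varepsilon)$. Lemma 6.3 gives $R_\varepsilon\lesssim Dl^3$. By Lemmas 6.2 and 6.4,

$$tN(4t)\le C\Big[\frac{tN(4t)}{C_1}+\Theta(C_1l/t)+\frac{C_1D}t\Big],$$

where $C$ does not depend on $C_1$. Take $C_1\ge2C$, absorb the first term and integrate:

$$\int_T^DtN(4t)\,dt\lesssim l\int_0^{1/L}\frac{\Theta(\varepsilon)}{\varepsilon^2}\,d\varepsilon+Dl\lesssim Dl .$$

Since $(\log T)^3\lesssim l$, (17) yields $R\lesssim Dl$. □

## 7 Examples

### 7.1 Sharpness of the bounds

Our examples are limits of problems with injective matrices.

**Lemma 7.1.** *Let $C$ be a surjective matrix, and let $B_a$ be obtained by stacking $aC$ and $a^{-1}I$. As $a\to\infty$, the normalized MAP solutions stay bounded for each $\zeta$. Every accumulation point minimizes $\|x\|_p$ subject to $Cx=C\xi$.*

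*Proof.* Write $\eta=(\eta^{(1)},\eta^{(2)})$. Up to a constant, the functional is

$$\tfrac12\|aC(x-\xi)-\eta^{(1)}\|^2+\tfrac1{2a^2}\|x-\xi\|^2-\tfrac1a\langle x-\xi,\eta^{(2)}\rangle+c_p\|x\|_p^p .$$

If $x^*$ is a constrained minimizer, the value at $x^*+a^{-1}C^\dagger\eta^{(1)}$ tends to $c_p\|x^*\|_p^p$. Hence the minimizers are bounded, satisfy $C(x-\xi)\to0$, and have $\limsup\|x\|_p\le\|x^*\|_p$. □

By Fatou's lemma, lower bounds valid for all constrained minimizers carry over to $B_a$ as $a\to\infty$.

**Theorem 7.2.** *Fix $\sigma,\alpha>0$ and $1\le p\le2$. Take suprema over all $m$ and all injective $A\in\mathbb R^{m\times n}$.*

*(i) For $1\le k\le n$, $\ \sup\chi_k\gtrsim(n/k)^{2/p-1}$.*

*(ii) For full $\Lambda_n$ and $t\le\varsigma$, $\ \sup\mathcal R_t\gtrsim n^{(2/p-1)\min\{1,2(\varsigma-t)/d\}}$.*

*(iii) For $p=1$, $\ \sup\mathcal R_\varsigma\gtrsim\log(1+n)$.*

*Proof.* All these quantities are at least one, so we may assume that the right-hand sides are large.

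Consider the single measurement $\langle b,x\rangle$ of $x=(x_0,\dots,x_M)$, with $b=(b_0,1,\dots,1)$. Take $b_0=M^{1-1/p}$ if $p>1$ and $b_0=2$ if $p=1$. The constrained minimizer has $x_0=\frac12M^{1/p-1}\langle b,\xi\rangle$. Therefore

$$\mathbb E(x_0-\xi_0)^2\ge v_p\big(M^{2/p-1}/8-1\big).\tag{18}$$

For (i), use $k$ disjoint copies with $M+1=\lfloor n/k\rfloor$. The errors in the $k$ distinguished coordinates are independent and centred, while $C_{\rm CM}\preceq v_pI$.

For (ii), put $\kappa=2^{2(\varsigma-t)j_n}$. Place $x_0$ on scale zero and $M\asymp\min\{\kappa,n\}$ coordinates on scale $j_n$. Add a unit row to $C$ for each remaining coordinate. For $Q=\operatorname{diag}(2^{-2(\varsigma-t)|\lambda|})$, Lemma 3.1 gives $\operatorname{tr}(QC_{\rm CM})\le v_p(1+M/\kappa)+o(1)\lesssim1$. Now use (18).

For (iii), let $k$ be the largest multiple of four with $200^k\le n$, and put $\theta=1/1536$. Let $\mathcal B$ consist of the probability vectors

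$$b=\frac{2\theta}{k^2}\mathbf 1+\frac{2\theta}k\mathbf 1_O+\Big(1-\frac{2\theta}k-\frac{3\theta}2\Big)\mathbf 1_{\{j\}}\in\mathbb R^k,\qquad|O|=\frac{3k}4,\quad j\le k .$$

Any two sets $O$ share at least $k/2$ elements. Hence $\mathcal B$ has $\ell_1$-diameter at most $2(1-\theta)$.

We use unknowns $x_{j,l}$ for $j\le k$ and $l\le M$. We add auxiliary unknowns $c_{v,b}$ and $h_v$, for $v\in\{\pm1\}^k$ and $b\in\mathcal B$. We take $M$ maximal and count the fewer than $k$ unused coordinates as auxiliary. There are then at most $8^k$ auxiliary unknowns, and $M\ge n/(2k)$. The rows of $C$ are

$$\sum_lx_{j,l}+2(1+\theta)\sum_{v,b}v_jb_jc_{v,b}\quad(j\le k),\qquad h_v-\theta\sum_bc_{v,b}\quad(v\in\{\pm1\}^k).$$

Let $Y_j=\sum_l\xi_{j,l}$, and let $\xi^{\rm aux}$ be the auxiliary part of $\xi$. The characteristic function of $Y_j$ is $(1+t^2)^{-M}\le(1+Mt^2)^{-1}$. Fourier inversion gives $\mathbb P(|Y_j|\le a\sqrt M)\le a$. Each of the following events thus has probability at least $7/8$:

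$$\|Y\|_1\le12k\sqrt M,\qquad\min_j|Y_j|\ge\frac{\sqrt M}{8k},$$

$$\#\Big\{j:|Y_j|\ge\frac{\sqrt M}{32}\Big\}\ge\frac{3k}4,\qquad\|\xi^{\rm aux}\|_1\le8^{k+1}.$$

We work on their intersection. There $\|Y\|_1\gtrsim k\sqrt M$. All entries of $(|Y_j|/\|Y\|_1)_j$ are at least $2\theta/k^2$, and $3k/4$ of them are at least $4\theta/k$. This vector therefore lies in the convex hull of $\mathcal B$.

Let $v^*=\operatorname{sign}Y$. Using only $h_{v^*}$ and nonnegative $c_{v^*,b}$, we can solve $Cw=(Y,0)$ with $\|w\|_1=\|Y\|_1/2$. Consequently, if $\hat x$ is any constrained minimizer, then $w=\hat x-\xi^{\rm aux}$ satisfies

$$Cw=(Y,0),\qquad\|w\|_1\le\|Y\|_1/2+2\|\xi^{\rm aux}\|_1 .\tag{19}$$

For this $w$ put $a_v=|\sum_bc_{v,b}|$ and $2m_v=\sum_b|c_{v,b}|-a_v$. The coordinates with index $v$ have $\ell_1$-norm $(1+\theta)a_v+2m_v$. The diameter bound and $b_j\ge2\theta/k^2$ give

$$\Big|\sum_{j,b}v_j^*v_jb_jc_{v,b}\Big|\le\Big(1-\frac{4\theta}{k^2}\mathbf 1_{v\ne\pm v^*}\Big)a_v+2(1-\theta)m_v .$$

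Pair the first $k$ equations in (19) with $v^*/2$. With $H=(1+\theta)(a_{v^*}+a_{-v^*})$ we find

$$\|Y\|_1/2\le H+(1-\theta^2/k^2)(\|w\|_1-H).$$

By (19), $H\ge\|Y\|_1/2-2\theta^{-2}k^28^{k+1}\gtrsim k\sqrt M$ for large $n$. The $h$-coordinates of $w$ coincide with those of $\hat x-\xi$, and $|h_v|=\theta a_v$. Hence

$$\|\hat x-\xi\|^2\gtrsim k^2M\gtrsim n\log n$$

with probability at least $\frac12$. Since $\operatorname{tr}C_{\rm CM}\le2n$, this proves (iii). □

Together with Sections 5 and 6, this establishes (2) and (3).

### 7.2 Convergence in the Ky Fan metric

The example for (ii) couples the coarsest scale with the finest. Without coupling between scales, our bounds apply to each scale separately. This covers periodic deconvolution with any kernel having nonzero Fourier coefficients, when the scales of the basis occupy disjoint frequency bands. Recall the Ky Fan metric [9],

$$\rho_K(x_1,x_2)=\inf\{\epsilon>0:\mathbb P(\|x_1-x_2\|_{L_2}>\epsilon)<\epsilon\}.$$

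**Corollary 7.3.** *Let $1\le p\le2$, $\varsigma>d/2$, and let $\alpha$ be fixed. Let $\Lambda_n$ be full, and let $\mathbf X=\sum\gamma_\lambda\xi_\lambda\psi_\lambda$ include all scales. Suppose that $\mathbf A$ is a bounded injective operator from $L_2$ into a Hilbert space, with $\langle\mathbf A\psi_\lambda,\mathbf A\psi_{\lambda'}\rangle=0$ for $|\lambda|\ne|\lambda'|$. Let the data be the coordinates of $\mathbf{AX}$ in an orthonormal basis of $\operatorname{span}\{\mathbf A\psi_\lambda:\lambda\in\Lambda_n\}$, with noise as in (1).*

*Then $\rho_K(x^{\rm MAP},\mathbf X)\to0$ as $\sigma\to0$ and $n\to\infty$, at any relative speed. For $p>1$, in addition,*

$$\mathbb E\|x^{\rm MAP}-\mathbf X\|_{L_2}^2\lesssim\mathbb E\|x^{\rm CM}-\mathbf X\|_{L_2}^2 .$$

*Proof.* The problem splits into independent problems, one for each scale. On each scale the $L_2$-norm is a multiple of the $H^\varsigma$-norm. The truncation error is common to both estimates, so Corollary 5.2 gives the last claim.

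Let $D_j\lesssim2^{jd}$ be the effective dimension of scale $j$. By injectivity, $D_j\to0$ as $\sigma\to0$. By Corollary 5.2 and Theorem 6.5, the mean squared error is at most a constant times

$$\sum_{j\le j_n}(1+j)2^{-2\varsigma j}D_j+\sum_{j>j_n}2^{(d-2\varsigma)j}.$$

This tends to zero by dominated convergence. By Chebyshev's inequality, $\rho_K^3$ is at most the mean squared error. □

## 8 Conclusions

For an unknown drawn from a finite Besov prior, we have determined how far the MAP solution can fall behind the conditional mean. If $1<p\le2$, a large loss can occur only in few directions, and in the isotropic norm the total loss is a constant factor for every matrix and noise level. If $p=1$ and the minimizer is unique, the worst-case factor has order $\log n$. These results concern errors averaged over the prior, and make no claim about a fixed sparse solution. The best dependence of the constants on $p$, and the exact logarithmic factor for $p=1$ in the other Sobolev norms, remain open.
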